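\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\h}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\Out}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\gain}{\operatorname{gain}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

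\title{Simulating Trajectories of Quantum Continuous-Time\\ Markov Chains with One Lindblad Operator and Four Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum continuous-time Markov chain (QCTMC) may have many Lindblad operators, and they may fire infinitely often. We show that neither feature is needed to produce its trajectory. For every finite-dimensional QCTMC and every fixed initial state, we construct a larger finite-dimensional QCTMC, with a Hamiltonian and a single Lindblad operator that fires at most four times, whose marginal equals the state of the given chain at all times. The two chains satisfy the same formulas of signal temporal logic. Four cannot be replaced by one. For an open dense set of generators two jumps suffice, and one simulating chain then serves all initial states. We give no bound on the dimension of the simulating chain.
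\end{abstract}

\section{Introduction}
An open quantum system without memory evolves by Lindblad's master equation~\cite{GKS76,Lin76}
\begin{equation}\label{eq:lind}
\rho'=\Lin(\rho)=G\rho+\rho G^\dag+\sum_j L_j\rho L_j^\dag,
\qquad G=-\imath H-\tfrac12\sum_j L_j^\dag L_j .
\end{equation}
The Hamiltonian $H$ describes the internal motion. Each Lindblad operator $L_j$ describes one way of interacting with the environment. The equation can be read as a continuous evolution under $G$, interrupted by \emph{jumps} at which some $L_j$ fires, for instance when a photon is emitted. A driven system typically keeps jumping forever.

Xu, Mei, Guan and Yu~\cite{XMGY21} took Eq.~\eqref{eq:lind} as a model for verification, the quantum continuous-time Markov chain (QCTMC), and checked its trajectory $\rho(t)$ against signal temporal logic (STL). Two chains of very different shape appear in their paper. To embed a classical continuous-time Markov chain (CTMC), they use one Lindblad operator for each pair of states and a trivial inner space. Their running example, an open quantum walk, has a single Lindblad operator and an inner coin. This raises a question: \emph{can a larger inner space always replace the additional Lindblad operators?} More generally, how much interaction with the environment does a given trajectory require?

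The obvious attempts fail. Replacing the $L_j$ by their sum creates cross terms. They disappear if the index $j$ is written into a register at each jump, but a finite register eventually overflows.

The simulations of Eq.~\eqref{eq:lind} that we know do not settle the matter. Exact unitary dilations exist with an infinite-dimensional environment~\cite{HP84}, while a finite-dimensional environment and a constant Hamiltonian cannot give a non-unitary semigroup~\cite{vE22}. Finite-dimensional simulations by feedback~\cite{LV01}, by strongly damped ancillas~\cite{ZMC16} or by time-dependent unitaries~\cite{vE23} are approximate. The closest constructions are the coherent absorbers of Stannigel, Rabl and Zoller~\cite{SRZ12} and an embedding of Budini~\cite{Bud18}. An absorber suppresses all jumps in the stationary state, but does not bound their number on the way there. Budini obtains particular non-Markovian evolutions from an ancilla that makes finitely many transitions.

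The question also belongs to realisation theory. O'Cinneide characterised the absorption times of CTMCs~\cite{OC90}. The quantum realisation problem was studied in~\cite{MW16}, and some processes with a finite linear description have no finite quantum one~\cite{FLW22}. To our knowledge, the number of jumps needed for an exact realisation of a general trajectory has not been considered.

This paper makes three contributions. All Hilbert spaces in the statements are finite-dimensional.
\begin{enumerate}
\item The trajectory of any QCTMC from a fixed initial state is, for all $t\ge0$, the marginal of a QCTMC with a Hamiltonian and one Lindblad operator that fires at most four times (Theorem~\ref{thm:main}). The number four does not depend on the dimension or the rates, and no irreducibility or convergence is assumed.
\item One jump is not always enough: it fails for the walk of~\cite{XMGY21} (Example~\ref{ex:walk}). It is enough when the initial state is positive definite and the trajectory converges to a positive definite state (Theorem~\ref{thm:generic}).
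\item If the identity and the $L_j$ span all operators, which holds on an open dense set of generators, then one operator and two jumps reproduce the whole semigroup $e^{t\Lin}$, for all initial states at once (Theorem~\ref{thm:generic}).
\end{enumerate}

The proof of the first result is in the spirit of Bernoulli factories~\cite{KO94}, which obtain exact samples from procedures that may fail. We first build a crude trajectory $\Gamma(t)\le C\rho(t)$ with one jump. We then build a device with three jumps that delivers $\rho(t)-\eta\Gamma(t)$ and reports failure with probability $\eta$. Delivering $\Gamma(t)$ on failure gives exactly $\rho(t)$. The difficulty is that $\rho(t)$ may have a moving kernel, and eigenvalues that vanish at many different rates as $t\to0$ and $t\to\infty$.

\paragraph{Organisation}
Section~\ref{S2} collects facts on exponential and matrix polynomials. Section~\ref{S3} defines chains with boundedly many jumps and proves the lower bound. Section~\ref{S4} generates scalar and vector functions with one or two jumps, and Section~\ref{S5} decomposes a trajectory into such functions. Section~\ref{S6} proves the theorems and Section~\ref{S7} concludes.

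\section{Preliminaries}\label{S2}

\subsection{Quantum Continuous-Time Markov Chains}
A QCTMC is a pair $(\h,\Lin)$, where $\h$ is a finite-dimensional Hilbert space and $\Lin$ has the form~\eqref{eq:lind}. It usually comes with an initial density operator $\rho(0)$. If it has classical states $s\in S$, its space is $\C^S$ tensored with an inner space, and its \emph{signals} are $x_s(t)=\tr((\proj{s}\otimes I)\rho(t))$. The truth of an STL formula depends only on the signals~\cite{XMGY21}. We allow arbitrary complex entries in all operators.

Inner products are antilinear in the first argument. Inequalities between Hermitian matrices refer to the positive semidefinite order, and $X\asymp Y$ means $cY\le X\le CY$ for constants $c,C>0$. The Sobolev space of functions with $m$ derivatives in $L^p$ is written $W^{m,p}$.

\subsection{Exponential Polynomials}
An \emph{exponential polynomial} (EP) is a finite linear combination of the functions $t^ke^{\lambda t}$, $\lambda\in\C$, with scalar, vector or matrix coefficients. These functions are linearly independent. Solutions of~\eqref{eq:lind} are EPs, and the translates of an EP span a finite-dimensional space. Unless stated otherwise, bounds and suprema refer to $t\ge0$.

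An EP is \emph{trigonometric} if it is a combination of functions $e^{\imath\omega t}$ with real $\omega$. It then equals $P(e^{\imath\omega_1t},\dots,e^{\imath\omega_rt})$ for a Laurent polynomial $P$ and rationally independent $\omega_i$. By Kronecker's theorem, its limit points as $t\to\infty$ are all the values of $P$ on the torus $\mathbb{T}^r$. In particular, it tends to zero only if it is zero.

The \emph{order} of a nonzero scalar EP $f$ is the lexicographically largest pair $(a,k)=(\operatorname{Re}\lambda,k)$ among its terms. We have $f(t)=t^ke^{at}(p(t)+o(1))$ with $p$ trigonometric and nonzero. Hence a bounded EP is the sum of a trigonometric one and a \emph{decaying} one, whose exponents all have negative real part.

\subsection{Positive Matrix Polynomials}
We use the following classical theorem~\cite{Yak70,RR85}: a Hermitian matrix polynomial that is positive semidefinite on $\R$ equals $F(y)F(y)^\dag$ there, for a matrix polynomial $F$. It has two standard consequences.

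\begin{lemma}\label{lem:ML}
Let $P$ be a Hermitian matrix polynomial. If $P\ge0$ on $[0,\infty)$, then $P(x)=AA^\dag+xBB^\dag$. If $P\ge0$ on $[0,1]$, then $P(z)=zAA^\dag+(1-z)BB^\dag$. In both cases $A$ and $B$ are matrix polynomials.
\end{lemma}
\begin{proof}
Factor $P(y^2)$ with $F(y)=A(y^2)+yB(y^2)$ and average over $\pm y$. This proves the first claim. Leading terms cannot cancel, so $\deg P\le2n+1$ implies $\deg A,\deg B\le n$. For the second claim, apply the first to $(1+x)^{2n+1}P(1/(1+x))$ and substitute $x=(1-z)/z$.
\end{proof}

\section{Chains with Boundedly Many Jumps}\label{S3}

\begin{definition}
A \emph{$k$-jump chain} is a QCTMC on an orthogonal sum $\X_0\oplus\dots\oplus\X_k$ of \emph{levels}, such that
\begin{itemize}
\item the Hamiltonian preserves each level,
\item each Lindblad operator maps $\X_i$ into $\X_{i+1}$ for $i<k$, and vanishes on $\X_k$, and
\item the initial state is supported in $\X_0$.
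\end{itemize}
A \emph{read-out} is a completely positive, trace-nonincreasing map $\D$ from operators on this space to matrices. If $\tau(t)$ is the state of the chain, $\D(\tau(t))$ is the \emph{output}. We write $\Out_k$ for the set of outputs of $k$-jump chains, and put
$\cost_k(r)=\inf\{a>0: r/a\in\Out_k\}$.
\end{definition}

The level counts the jumps made so far, and $\tau(t)$ is block diagonal. We regard $1-\tr\D(\tau(t))$ as the probability that the read-out fails. Once the number of jumps is bounded, a single Lindblad operator suffices and the read-out can be made a partial trace.

\begin{lemma}\label{lem:single}
Let a $k$-jump chain have a trace-preserving read-out $\D$ with values in operators on $\h$. Then there are a space $\K=\K_0\oplus\dots\oplus\K_k$, an isometry $W_0:\X_0\to\h\otimes\K_0$, and a $k$-jump chain with levels $\h\otimes\K_i$ and one Lindblad operator, with the following property. For every initial state $\tau(0)$, the new chain started in $W_0\tau(0)W_0^\dag$ has marginal $\D(\tau(t))$ on $\h$.
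\end{lemma}
\begin{proof}
Let the Lindblad operators be $L_1,\dots,L_J$. Replace $\X_i$ by $\X_i'=\X_i\otimes(\C^J)^{\otimes i}$. Let $H$ act on the first factor, and put $L(x\otimes y)=\sum_jL_jx\otimes y\otimes|j\rangle$. On each level $L^\dag L=\sum_jL_j^\dag L_j\otimes I$, and tracing out the new factors turns $L\cdot L^\dag$ into $\sum_jL_j\cdot L_j^\dag$. So this partial trace, taken level by level, recovers $\tau(t)$.

Its composition with $\D$ is a channel on each $\X_i'$. Choose Stinespring isometries $W_i:\X_i'\to\h\otimes\K_i$ for these channels and put $W=\bigoplus_iW_i$. The operators $WHW^\dag$ and $WLW^\dag$ define the required chain.
\end{proof}

From now on we may use several Lindblad operators. Four constructions will be needed.

\emph{Mixing.} A direct sum of chains with a mixed initial state shows that the outputs in $\Out_k$ of a given size form a convex set. This set contains $0$ and increases with $k$. Hence $\cost_k$ is subadditive, and $\cost_k(r)<1$ implies $r\in\Out_k$.

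\emph{Running in parallel.} A $k$-jump chain and an independent $l$-jump chain form a $(k+l)$-jump chain. The read-out $\D_1\otimes\D_2$ gives, for scalar $h$,
\begin{equation}\label{eq:prod}
\cost_{k+l}(hr)\le\cost_k(h)\cost_l(r)
\end{equation}
whenever both costs on the right are finite. The read-out $\D_1\otimes\tr+(\tr-\tr\circ\D_1)\otimes\D_2$ uses the second chain when the first one fails. It gives
\begin{equation}\label{eq:fallback}
r_1\in\Out_k,\ r_2\in\Out_l\quad\Longrightarrow\quad r_1+(1-\tr r_1)\,r_2\in\Out_{k+l}.
\end{equation}

\emph{Leaking.} Call a matrix $A$ \emph{dissipative} if $A+A^\dag\le0$. Then $A=-\imath H-\frac12L^\dag L$ with $H$ Hermitian and $L=(-A-A^\dag)^{1/2}$. Letting $L$ map into a second copy of the space gives a $1$-jump chain. If it starts in a unit vector $\xi$, its block on level $0$ is $\proj{e^{tA}\xi}$.

\emph{Emitting a packet.} Let $\zeta$ be a decaying EP with values in a finite-dimensional Hilbert space $\V$. Let $\X_0\subset L^2(0,\infty;\V)$ be the span of its translates. The operators $Af=f'$ and $Lf=f(0)$ satisfy $A+A^\dag=-L^\dag L$, so they define level $0$ of a chain. Starting from $\zeta$, the vector on this level at time $t$ is $x\mapsto\zeta(x+t)$. A jump at time $s$ delivers $\zeta(s)$, which an isometry may pass to level $0$ of another chain. The resulting output has cost at most the \emph{mass} $\int_0^\infty\|\zeta\|^2$. In particular, for a real decaying EP $\chi$ and $r\in\Out_k$, the convolution on $[0,t]$ satisfies
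\begin{equation}\label{eq:delay}
\cost_{k+1}(\chi^2*r)\le\int_0^\infty\chi^2 .
\end{equation}
This is the translation model of scattering theory~\cite{LP67}; such packets were used to model waiting times in~\cite{EG18,Ell21}. Erlang densities of odd order are squares of real EPs. Given $T>0$, we write $\chi_n^2$ for the one of order $2n+1$ and mean $T$. It concentrates at $T$ as $n\to\infty$.

\begin{lemma}\label{lem:lower}
If a scalar $x\in\Out_1$ tends to $0$ as $t\to\infty$, then the EP $x$ is nonnegative on all of $\R$.
\end{lemma}
\begin{proof}
Let $\tau_0(t)=e^{tG}\tau(0)e^{tG^\dag}$, and let $U_t$ be the unitary evolution on level $1$. Then $x(t)=\D(\tau_0(t))+p_t(t)$ for $t\ge0$, where
\[
p_u(t)=\int_0^u\sum_j\D\big(U_{t-s}L_j\tau_0(s)L_j^\dag U_{t-s}^\dag\big)\dd s .
\]
For fixed $u$ the function $p_u$ is trigonometric, and $0\le p_u(t)\le x(t)$ for $t\ge u$. So $p_u=0$. Thus $x(t)=\D(\tau_0(t))$, which is nonnegative for every real $t$.
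\end{proof}

\begin{example}[Open quantum walk]\label{ex:walk}
The running example of~\cite{XMGY21} is a walk on a square with entrance $s_{00}$ and absorbing exit $s_{11}$. By the formulas given there, the two intermediate positions have total probability
\[
x_{0,1}(t)+x_{1,0}(t)=\sqrt2\,e^{-t}\sinh(t/\sqrt2).
\]
This tends to $0$ and is negative for $t<0$. By Lemma~\ref{lem:lower}, no $1$-jump chain has the signals of the walk, whatever its dimension and number of Lindblad operators. \qed
\end{example}

\section{Generating Scalars and Vectors}\label{S4}

For a vector EP $w$, let $\gain(w)$ be the infimum of $\|C\|$ over all finite-dimensional representations $w(t)=Ce^{tA}\xi$ with $A$ dissipative and $|\xi|=1$. The leaking construction gives $\cost_1(ww^\dag)\le\gain(w)^2$.

\begin{lemma}\label{lem:gain}
\begin{enumerate}
\item[(a)] The gain is subadditive.
\item[(b)] If $w$ is decaying, then $\gain(w)\le\|w-w'\|_{L^2(0,\infty)}$. Every bounded EP has finite gain.
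\item[(c)] For every trigonometric vector $p$ and $\delta>0$ there is a trigonometric vector $c$ with $|c(t)|\equiv1$ such that $\gain(p(\cdot+T)\otimes c)\le\sup|p|+\delta$ for all $T$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take the direct sum of two representations, with vector $(\sqrt q\,\xi_1,\sqrt{1-q}\,\xi_2)$ and map $(C_1/\sqrt q,\,C_2/\sqrt{1-q})$, where $q=\|C_1\|/(\|C_1\|+\|C_2\|)$.

(b) We have $w(t)=\int_0^\infty e^{-x}(w-w')(x+t)\dd x$. So we may use the packet $w-w'$ and the contraction $f\mapsto\int_0^\infty e^{-x}f(x)\dd x$. Each term $e^{\imath\omega t}a$ has gain $|a|$, so (a) gives the second claim.

(c) Write $p(t)=\sum_{\nu\in F}p_\nu e^{\imath\nu\cdot\omega t}$ with $F\subset\mathbb{Z}^r$ finite and $\omega$ rationally independent. For finite $B\subset\mathbb{Z}^r$ put $c_B(t)=|B|^{-1/2}(e^{\imath\mu\cdot\omega t})_{\mu\in B}$, which is a unitary orbit of a unit vector. The map $x\mapsto(\sum_\nu p_\nu x_{\mu+\nu})_{\mu\in B}$ is a compression of a convolution, so its norm is at most $\sup|p|$. It sends $c_{B+F}$ to $\sqrt{|B|/|B+F|}\;p\otimes c_B$. Take $c=c_B$ for a large cube $B$. Translating $p$ changes neither $F$ nor $\sup|p|$.
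\end{proof}

We first treat convergent functions that stay away from the boundary of their range.

\begin{lemma}\label{lem:interior}
Let $Y\subset\R^d$ be compact and convex. Let $y$ be an EP that lies in the interior of $Y$ for all $t\ge0$ and converges to an interior point. Then some $1$-jump chain has a fixed measurement, with outcomes in $Y$, whose mean at time $t$ is $y(t)$.
\end{lemma}
\begin{proof}
Translate so that the limit is $0$. Fix $\eps\in(0,1)$ such that $y^+=y/(1-\eps)$ stays in $Y$, and a basis $b_1,\dots,b_d$ with $\pm b_i\in Y$.

We first approximate $y^+$. Let $\tilde y(t)=\phi(t)y^+(\max(t,0))$, where $\phi$ is the trapezoid equal to $1$ on $[0,T-1]$ and to $0$ outside $[-1,T]$. Then $\tilde y$ takes values in $Y$, and tends to $y^+$ in $W^{1,2}(0,\infty)$ as $T\to\infty$. Emit the packet $\chi_n$. On level $0$, measure the position $x$ and report $\tilde y(T-x)$. On level $1$, report $0$. Since $\tilde y$ vanishes beyond $T$, the mean is the EP
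\[
y_1(t)=\int_0^\infty\chi_n(s)^2\,\tilde y(t+T-s)\dd s\qquad(t\ge0).
\]
Translations are continuous in $W^{1,2}(\R)$, so $y_1\to\tilde y$ in $W^{1,2}(0,\infty)$ as $n\to\infty$.

Now define real EPs $f_i$ by $y=(1-\eps)y_1+\frac{\eps}{d}\sum_if_ib_i$. For suitable $T$ and $n$ they are decaying and as small as we like in $W^{1,2}$. By Lemma~\ref{lem:gain}(b) we can write $f_i(t)=Ce^{tA}\xi$ with $A$ dissipative, $|\xi|=1$ and $\|C\|\le1$. Adjoin an orthogonal unit vector $o$ with $Ao=0$, and start the leaking chain in $(o+\xi)/\sqrt2$. The observable $oC+C^\dag o^\dag$, extended by zero to level $1$, has norm at most $1$ and mean $f_i(t)$. Multiplying its outcome by $b_i$ gives outcomes in $Y$ with mean $f_ib_i$. Mixing these $d+1$ chains proves the lemma.
\end{proof}

\begin{definition}
A \emph{weight} is a real EP that is positive on $(0,\infty)$, has a finite positive limit at infinity, and has a zero of odd multiplicity at $0$.
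\end{definition}

\begin{lemma}\label{lem:weight}
For every weight $h$ and $\delta>0$ there is a real EP $f$ with $h-f^2\ge0$ and $\cost_2(h-f^2)\le\delta$.
\end{lemma}
\begin{proof}
We first show that every weight $g$ with $\sup g<1$ lies in $\Out_2$, using the deconvolution from~\cite{OC90}. Let $M$ be the multiplicity of its zero and put $\tilde g=(1+c^{-1}\frac{\mathrm d}{\mathrm dt})^Mg$ for $c>0$. Then $g$ is the convolution of $\tilde g$ with the Erlang density of order $M$ and rate $c$. On some interval $[0,t_0]$ we have $g^{(i)}\ge0$ for $i<M$ and $g^{(M)}>0$, so $\tilde g>0$ there for every $c$. Also $\tilde g\to g$ uniformly as $c\to\infty$. For large $c$, Lemma~\ref{lem:interior} therefore applies to $\tilde g$ with $Y=[0,1]$. Using the outcome as a success probability shows $\tilde g\in\Out_1$. As $M$ is odd, the packet construction of~\eqref{eq:delay} gives $g\in\Out_2$.

Now regard $h$ as a continuous function of $z=e^{-t}\in[0,1]$, and let $M$ be the multiplicity of its zero. The function $\phi=(1-z)^{-M}\sqrt{\max(h-\delta/2,0)}$ vanishes near $z=1$ and is continuous. For some $c>0$ it satisfies
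\[
h-(1-z)^{2M}\phi^2=\min(h,\delta/2)\ge c(1-z)^M.
\]
Take $f=(1-z)^Mp(z)$ with a real polynomial $p$ uniformly close to $\phi$. Then $h-f^2$ is a weight with supremum less than $\delta$, and the first paragraph applies to $(h-f^2)/\delta$.
\end{proof}

Next we show that two jumps generate any bounded vector with arbitrarily little waste.

\begin{lemma}\label{lem:vector}
Every bounded vector EP $v$ satisfies $\cost_2(vv^\dag)\le\sup|v|^2$.
\end{lemma}
\begin{proof}
By scaling, it suffices to show that $0<\sup|v|<1$ implies $\cost_2(vv^\dag)<1$. Apply Lemma~\ref{lem:gain}(c) to the trigonometric part of $v$, and (b) to the product of $c$ with a far translate of the decaying part. By (a), we obtain $c$ with $|c|\equiv1$ and $T>0$ such that $u_0=v(\cdot+T)$ has $\gain(u_0\otimes c)<1$. By continuity, $\max_{[-X,0]}|u_0|<1$ for some $X>T$.

Let $\V$ be the span of the translates of $v$, and extend $u_0$ to a basis $(u_i)$ of $\V$. Choose numbers $N_i$ larger than both $\gain(u_i\otimes c)$ and $\max_{[-X,0]}|u_i|$, with $N_0<1$. Choose $\beta_i>0$ with $\beta_0>1$ and $\sum_i\beta_iN_i^2\le1$. Give $u=\sum_i\alpha_iu_i$ the norm $\|u\|^2=\sum_i|\alpha_i|^2/\beta_i$. This norm has two properties.
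\begin{itemize}
\item By Cauchy--Schwarz, $|u(-x)|\le\|u\|$ for $0\le x\le X$.
\item Write $u_i\otimes c=C_ie^{tA_i}\xi_i$ as in the definition of the gain, with $\|C_i\|\le N_i$. Put $A=\bigoplus_iA_i$, $\Xi u=(\alpha_i\beta_i^{-1/2}\xi_i)_i$ and $C=(\beta_i^{1/2}C_i)_i$. Then $\Xi$ is an isometry, $C$ is a contraction, and $Ce^{tA}\Xi u=u(t)\otimes c(t)$.
\end{itemize}

Emit the $\V$-valued packet $\zeta(y)=\chi_n(y)\,v(\cdot+y)$. Its mass tends to $\|u_0\|^2=1/\beta_0<1$ as $n\to\infty$. On level $0$, keep the positions $x\in[0,X]$, evaluate the element of $\V$ at position $x$ at the point $-x$, and trace out $x$. This is a read-out by the first property. It turns $\zeta(x+t)$ into $\chi_n(x+t)v(t)$, so it contributes $\big(\int_t^{t+X}\chi_n^2\big)v(t)v(t)^\dag$.

After a jump at time $s$, pass $\zeta(s)$ through $\Xi$ to the leaking chain of $A$. Read it out by $C$, which gives $\chi_n(s)v(t)\otimes c(t-s)$, and trace out the last factor. Level $1$ then contributes $\big(\int_0^t\chi_n^2\big)v(t)v(t)^\dag$. Level $2$ contributes nothing.

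The part of $vv^\dag$ still missing has the scalar factor $\int_{t+X}^\infty\chi_n^2$. This is the squared norm on level $0$ for the packet $\chi_n(\cdot+X)$. By~\eqref{eq:prod}, the missing part has $\cost_2$ at most $\gain(v)^2\int_X^\infty\chi_n^2$, which tends to $0$. Subadditivity completes the proof.
\end{proof}

At $t=0$ a pure initial state leaves no room for waste. The last lemma of this section generates the direction of a vector with a failure probability that vanishes to any prescribed order there.

\begin{lemma}\label{lem:contact}
Let $v$ be a vector EP with $|v(0)|=1$, and let $m\ge2$. There is a decaying vector EP $c$ such that $|c|^2vv^\dag\in\Out_1$ and $|c(t)|^2|v(t)|^2=1-O(t^m)$ as $t\to0$.
\end{lemma}
\begin{proof}
Rescaling time preserves $\Out_1$. So we may replace $v(t)$ by $v(\eps t)$ with $\eps>0$ as small as we like. Put $k(u,t)=\langle v(u),v(t)\rangle$, which is identically $1$ when $\eps=0$. The EPs $\theta$, $f_i$, $c$ and $w$ below are $e^{-t}$ times polynomials of bounded degree in $t$ and the entries of $v$ and its derivatives, with coefficients continuous in $\eps$. For small $\eps$ they are therefore decaying, and depend continuously on $\eps$ in every Sobolev norm on $(0,\infty)$.

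\emph{A stationary curve.} Let $\sigma_0(\omega)$ be the probability density proportional to $(1+\omega^2)^{-m}$. Its Fourier transform is $\theta_0(t)=p_0(|t|)e^{-|t|}$, with $p_0$ a polynomial of degree $m-1$. Let $p$ be the Taylor polynomial of degree less than $2m$ of $p_0(t)/k(0,t)^m$ at $0$, and put
\[
\theta(t)=k(0,t)^mp(t)e^{-t},\qquad\theta(-t)=\overline{\theta(t)}\qquad(t\ge0).
\]
Then $\theta-\theta_0=O(t^{2m})$ at $0$, and $\theta-\theta_0\to0$ in $W^{2m,1}(\R)$ as $\eps\to0$. The Fourier transform of this difference is real and uniformly $o(1)(1+\omega^2)^{-m}$. Hence for small $\eps$ we have $\theta(t)=\int e^{\imath\omega t}\sigma(\omega)\dd\omega$, where $\sigma$ is a probability density with $\sigma_0/2\le\sigma\le2\sigma_0$.

The unit vectors $\xi(t)=e^{\imath\omega t}\in L^2(\sigma)$ satisfy $\langle\xi(u),\xi(t)\rangle=\theta(t-u)$, and form a curve with $m-1$ continuous derivatives. Let $\mathcal{E}$ be the closed span of $\{\xi(t):t\ge0\}$. Let $\mathcal J\subset\mathcal E$ be the span of the $\xi^{(i)}(0)$ with $0\le i<m$. It has dimension $m$.

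\emph{The choice of $c$.} For $0\le i<m$ and $t>0$ put
\[
f_i(t)=\partial_u^i\,\frac{\theta(t-u)}{k(u,t)}\Big|_{u=0}.
\]
This is an EP. Indeed, each term of the Leibniz expansion is an EP times $\theta^{(a)}(t)/k(0,t)^{b+1}$ with $a+b<m$, and $\theta^{(a)}$ is divisible by $k(0,t)^{m-a}$. The matrix $\Lambda_{ij}=f_i^{(j)}(0)$ consists of the mixed derivatives at the origin of the Hermitian kernel $\theta(t-u)/k(u,t)$, which has $2m-2$ continuous derivatives there. So $\Lambda$ is Hermitian. For $\eps=0$ it is the Gram matrix of the $\xi^{(i)}(0)$, and hence it is positive definite for small $\eps$.

Put $c=\Lambda^{-1/2}(f_i)_i$ and $w=v\otimes c$. The vector $c^{(i)}(0)$ is the $i$-th column of $\Lambda^{1/2}$, so $\langle c^{(i)}(0),c(t)\rangle=f_i(t)$. Applying the Leibniz rule to $k(u,t)\langle c(u),c(t)\rangle$ gives
\begin{equation}\label{eq:rows}
\langle w^{(i)}(0),w(t)\rangle=\langle\xi^{(i)}(0),\xi(t)\rangle\qquad(i<m,\ t\ge0).
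\end{equation}

\emph{A contraction.} Any vector function $g\in W^{m,2}(0,\infty)$ extends to $\R$ with comparable norm, say as $\int e^{\imath\omega t}\hat g(\omega)\dd\omega$. The operator $C_gx=\int x\hat g\dd\omega$ on $\mathcal E$ satisfies $C_g\xi(t)=g(t)$ for $t\ge0$, and this determines it. Moreover $\|C_g\|^2\le\int|\hat g|^2/\sigma=O(\|g\|_{W^{m,2}}^2)$, uniformly in $\eps$.

Put $C=C_w$ and $C_0=C_{v(0)\otimes c}$. Then $C_0$ has rank at most $m$, and $\|C-C_0\|<1$ for small $\eps$. By~\eqref{eq:rows}, $C^\dag Cx=x$ for all $x\in\mathcal J$. Suppose that the finite-rank operator $C^\dag C$ had an eigenvalue above $1$. Then $|Cx|\ge\|x\|$ on a space of dimension $m+1$. That space meets $\ker C_0$ nontrivially, contradicting $\|C-C_0\|<1$. Thus $\|C\|\le1$, and Taylor's formula gives
\[
0\le1-|w(t)|^2\le\operatorname{dist}(\xi(t),\mathcal J)^2=O(t^{2m-2})=O(t^m).
\]

\emph{Returning to finite dimension.} Let $U_t$, $t\ge0$, be multiplication by $e^{\imath\omega t}$ on $\mathcal E$. For every $x\in\mathcal E$, the function $t\mapsto CU_tx$ is a limit of combinations of translates of $w$, so it lies in their finite-dimensional span. The $x$ for which it vanishes form a closed invariant subspace of finite codimension. On the quotient, $U_t$ induces a contraction semigroup $e^{tA}$ and $C$ induces a contraction. The class of $\xi(0)$ has norm at most $1$. The leaking construction now gives $ww^\dag\in\Out_1$, and we trace out the factor $c$.
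\end{proof}

\section{Decomposing Trajectories}\label{S5}

Fix a QCTMC with a pure initial state $\psi\psi^\dag$. The support of $\rho(t)$ may move with $t$; see~\cite{FM15} for its description through the jump expansion. We first remove this motion by passing to an interaction picture.

Let $\h_0$ be the span of the vectors $G^k\psi$, $k\ge0$, and let $\iota:\h_0\to\h$ be the inclusion. On linear maps $a:\h_0\to\h$ define $\hat Ga=Ga-aG|_{\h_0}$ and $\hat L_ja=L_ja$. Let $\A$ be the smallest space of such maps that contains $\iota$ and is invariant under $\hat G$ and all $\hat L_j$. Give it the Hilbert--Schmidt inner product, and for operators $Z$ on $\A$ put
\[
\hat\Lin(Z)=\hat GZ+Z\hat G^\dag+\sum_j\hat L_jZ\hat L_j^\dag,\qquad R(t)=e^{t\hat\Lin}(\proj\iota).
\]
The maps $e^{t\hat\Lin}$, $t\ge0$, are completely positive, but need not preserve the trace. For $\phi\in\h_0$ define $V_\phi(t):\A\to\h$ by $V_\phi(t)a=ae^{tG}\phi$, and write $V=V_\psi$.

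\begin{lemma}\label{lem:lift}
\begin{enumerate}
\item[(a)] For all $\phi$ and $Z$, the function $V_\phi(t)\,e^{t\hat\Lin}(Z)\,V_\phi(t)^\dag$ solves~\eqref{eq:lind}. In particular, $\rho=VRV^\dag$.
\item[(b)] For $t>0$, $R(t)$ is positive definite and $R(t)\ge\proj\iota$.
\item[(c)] For every Hermitian $Z$ there is $C$ with $\pm e^{t\hat\Lin}(Z)\le CR(t)$ for $t\ge1$. In particular, $\pm R'\le CR$ there.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from $V_\phi'=GV_\phi-V_\phi\hat G$ and $L_jV_\phi=V_\phi\hat L_j$.

For (b), note that $\hat G\iota=0$. The Dyson series expresses $R(t)$ as $\proj\iota$ plus integrals of $\proj b$, where
\[
b=e^{s_k\hat G}\hat L_{j_k}\cdots e^{s_1\hat G}\hat L_{j_1}\iota,\qquad s_i\ge0,\quad s_1+\dots+s_k\le t.
\]
A vector in $\ker R(t)$ is orthogonal to $\iota$ and to all these $b$. By analyticity this holds for all real $s_i$, and the resulting vectors span $\A$.

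The inequality in (c) holds at $t=1$ by (b), and $e^{(t-1)\hat\Lin}$ preserves it. For the last claim take $Z=R'(0)$.
\end{proof}

The inequality $\pm R'\le CR$ lets us separate the different rates of growth of $R$.

\begin{lemma}\label{lem:normal}
There are a matrix EP $B$, whose inverse is also an EP, and integers $k_i\ge0$ such that $B^\dag RB\asymp\diag(t^{k_i})$ for large $t$.
\end{lemma}
\begin{proof}
Identify $\A$ with $\C^n$. For $u\in\C[t]^n$ let $\nu(u)$ be the order of the EP $u^\dag Ru$, with $\nu(0)=-\infty$. Since $R\ge0$, we have $\nu(u+\tilde u)\le\max(\nu(u),\nu(\tilde u))$. For a nonzero polynomial $p$ we have $\nu(pu)=\nu(u)+(0,2\deg p)$.

\emph{A reduced basis.} The first coordinate of $\nu$ takes finitely many values and the second lies in $\mathbb N$. So some basis $u_1,\dots,u_n$ of the module $\C[t]^n$ minimises $\sum_i\nu(u_i)$ lexicographically. We claim that, for all polynomials $p_i$,
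\begin{equation}\label{eq:reduced}
\nu\Big(\sum_ip_iu_i\Big)=\max_i\nu(p_iu_i).
\end{equation}
Suppose that the left side is smaller. It remains smaller if we keep only the leading monomials $c_it^{d_i}$ of those $p_i$ that attain the maximum. Let $d_j$ be the least of these degrees. Then $\sum_ic_it^{d_i-d_j}u_i$ can replace $u_j$ in the basis and has smaller $\nu$, a contradiction.

Write $\nu(u_i)=(a_i,k_i)$, and put
\[
U=(u_1,\dots,u_n),\qquad W=\diag(t^{k_i}e^{a_it}),\qquad\tilde U=UW^{-1/2},\qquad N=\tilde U^\dag R\tilde U .
\]
For $t\ge1$ the matrix $N$ is positive with bounded diagonal, hence bounded. Its $(i,j)$ entry is an EP divided by $t^{(k_i+k_j)/2}$. Therefore $N=N_\infty+o(1)$ and $N'=N_\infty'+o(1)$, where $N_\infty$ is trigonometric and its $(i,j)$ entry vanishes when $k_i+k_j$ is odd. It suffices to bound $N$ from below for large $t$, since then $B=U\diag(e^{-a_it/2})$ works.

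\emph{A differential inequality.} Lemma~\ref{lem:lift}(c) gives $R(t+s)\asymp R(t)$ for fixed $s$ and large $t$. So translation does not change $\nu(u)$. The derivative of a polynomial vector is a linear combination of its translates, whence $\nu(u')\le\nu(u)$. Write $U^{(m)}=UP_m$ with polynomial matrices $P_m$. By~\eqref{eq:reduced}, $W^{1/2}P_1W^{-1/2}$ is bounded. Its entries are polynomials times powers of $t$ and real exponentials, so it has a limit $K_0$, and $(K_0)_{ij}=0$ unless $a_i=a_j$.

We have $P_{m+1}=P_1P_m+P_m'$, and $p'=O(|p|/t)$ for each polynomial $p$. By induction, $W^{1/2}P_mW^{-1/2}\to K_0^m$. Since $P_m=0$ for large $m$, the matrix $K_0$ is nilpotent. Now $\tilde U'=\tilde UK(t)$, where $K(t)\to K=K_0-\frac12\diag(a_i)$. Lemma~\ref{lem:lift}(c) yields
\begin{equation}\label{eq:harnack}
\pm\big(N'-K(t)^\dag N-NK(t)\big)\le CN .
\end{equation}

\emph{The lower bound.} Suppose that the least eigenvalue of $N(t_l)$ tends to $0$ along $t_l\to\infty$. Along a subsequence, $N(t_l+s)$ and its derivative converge to a trigonometric $\tilde N(s)\ge0$ and its derivative. The Fourier coefficients of $\tilde N$ are those of $N_\infty$ times scalars of modulus one. There is $b\ne0$ with $\tilde N(0)b=0$.

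By~\eqref{eq:harnack}, the function $\varphi(s)=(e^{-sK}b)^\dag\tilde N(s)e^{-sK}b$ satisfies $|\varphi'|\le C\varphi$. As $\varphi(0)=0$, it vanishes identically. Hence
\[
0=\tilde N(s)e^{-sK}b=\sum_a\sum_{j\ge0}\frac{(-s)^j}{j!}\,e^{as/2}\,\tilde N(s)K_0^jb_a,
\]
where $b_a$ keeps the coordinates of $b$ with $a_i=a$, and the sum is finite. By linear independence of the functions $s^je^{\lambda s}$, every Fourier coefficient of $\tilde N$, and so of $N_\infty$, annihilates every $b_a$.

Since $N_\infty$ is block diagonal for the parity of $k_i$, we get a nonzero vector $g$ with $N_\infty g\equiv0$ whose support has one value $a$ of $a_i$ and one parity of $k_i$. Let $k$ be the largest $k_i$ on that support, and put $u=\sum_ig_it^{(k-k_i)/2}u_i$. Then $u^\dag Ru=t^ke^{at}g^\dag Ng=o(t^ke^{at})$. This contradicts~\eqref{eq:reduced}.
\end{proof}

For $T>0$ put $\ell_T(t)=t-T(1-e^{-t/(2T)})$. This function is nonnegative for $t\ge0$ and differs from $t-T$ by a decaying EP.

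\begin{lemma}\label{lem:decomp}
Let $Q$ be a Hermitian EP with $Q\asymp R$ on $(0,\infty)$. Then $Q$ is a finite sum of terms $h\,uu^\dag$, where $u$ is a vector EP and $h$ is $1$, a weight, or some $\ell_T$.
\end{lemma}
\begin{proof}
Congruence by a matrix EP preserves such sums. By Lemma~\ref{lem:normal}, it therefore suffices to treat a $Q$ that is positive definite on $(0,\infty)$ and satisfies $Q\asymp D=\diag(t^{k_i})$ for large $t$.

\emph{The part that does not decay.} Up to a decaying EP, $Q(t)$ equals $P(t,e^{\imath\omega_1t},\dots,e^{\imath\omega_rt})$. Here the $\omega_i$ are rationally independent, and $P(t,x)$ is a polynomial in $t$ and a Laurent polynomial in $x\in\mathbb T^r$. Its $(i,j)$ entry has degree at most $(k_i+k_j)/2$ in $t$. For any matrix with these degree bounds, call $\lim_{t\to\infty}D^{-1/2}PD^{-1/2}$ its \emph{leading form}. By Kronecker's theorem, the leading form of $P$ is positive definite on $\mathbb T^r$. The same is true of $P-\eps I$ for some $\eps>0$.

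We remove the dependence on $x$ by the Fej\'er argument of~\cite{Dri04}. The kernel $F_n(x)=n^{-r}|\sum_{\mu\in\{0,\dots,n-1\}^r}x^\mu|^2$ has Fourier coefficients tending to $1$. For large $n$, divide each Fourier coefficient of $P-\eps I$ by the corresponding one of $F_n$. The result $\tilde P$ still has a positive definite leading form. Moreover, $P(t,x)-\eps I$ is the average of $F_n(x/y)\tilde P(t,y)$ over $y\in\mathbb T^r$, and hence over a fine enough finite grid.

For some $T>0$, all the finitely many matrix polynomials $\tilde P(\cdot,y)$ on the grid are positive on $[T,\infty)$. Apply Lemma~\ref{lem:ML} in the variable $t-T$, and replace the factor $t-T$ by $\ell_T$. This gives a polynomially bounded sum $S\ge0$ of the required form, with $Q-S\to\eps I$.

Put $z=e^{-t}$ and $Q_1=Q-(1-z)^{2l}S$. The subtracted term has the required form, and $Q_1\to\eps I$. We claim that $Q_1$ is positive definite on $(0,\infty)$ for large $l$. For $t$ beyond some $T'$ we have $Q_1\ge Q-S>0$. On $(0,T']$ we have $Q\ge c(1-z)^mI$ for some $c>0$ and $m$, because $\det Q$ is analytic and positive there. Finally, $(1-z)^{2l-m}S\to0$ uniformly on this interval as $l\to\infty$.

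\emph{The remaining part.} As a function of $z$, the matrix $Q_1$ is continuous on $[0,1]$, positive definite on $[0,1)$ and analytic at $1$. Hence $Q_1\ge2c(1-z)^MI$ for some $c>0$ and some odd $M$. For any $\delta\in(0,c)$ there is a Hermitian matrix polynomial $P_1(z)$ with
\[
\|Q_1-P_1\|\le\delta(1-z)^M .
\]
To obtain it, subtract the Taylor polynomial of degree less than $M$ at $1$, divide by $(1-z)^M$, and use Weierstrass' theorem. The polynomial $P_1-c(1-z)^MI$ is positive semidefinite on $[0,1]$. It has the required form by Lemma~\ref{lem:ML}, since $z=(e^{-t/2})^2$ and $1-z$ is a weight.

It remains to treat $E=c(1-z)^MI+Q_1-P_1$. Fix constant vectors $e_j$ such that the $e_je_j^\dag$ form a basis of the Hermitian matrices and sum to $I$. They exist, as any basis of positive rank-one matrices can be conjugated by the inverse square root of its sum. Write $E=\sum_jh_je_je_j^\dag$. Each $h_j$ is a convergent real EP, and $h_j=(c+O(\delta))(1-z)^M$ uniformly. For small $\delta$, all $h_j$ are weights.
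\end{proof}

\section{Simulating QCTMCs}\label{S6}

We keep the notation of Section~\ref{S5}. The next two lemmas provide the device that may fail and the trajectory delivered when it does.

\begin{lemma}\label{lem:three}
Let $Q$ be as in Lemma~\ref{lem:decomp}, and let $r=VQV^\dag$. If $\sup\tr r<1$, then $r\in\Out_3$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:decomp}, $r$ is a finite sum of positive terms $h\,ww^\dag$. Each has trace at most $1$. So $w$ is bounded, and it is decaying if $h=\ell_T$. We split off positive parts of arbitrarily small $\cost_3$ until only squares remain.

Suppose first that $h=\ell_T$. Put $q(s)=e^{-s/(2T)}$ and $g_n(t)=\int_0^t(1-q)^{2n}$ for $n\ge1$. The derivative of $\ell_T-g_n$ is $1-q/2-(1-q)^{2n}$, which is decaying and at least $q/2$. So $\ell_T-g_n$ is a weight. Choose $a>0$ such that $e^{at}w$ is bounded. The function $e^{-2at}g_n$ is the convolution of $(e^{-as}(1-q)^n)^2$ with $e^{-2at}\in\Out_1$. By~\eqref{eq:delay} and~\eqref{eq:prod},
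\[
\cost_3(g_nww^\dag)\le\gain(e^{at}w)^2\int_0^\infty e^{-2as}(1-q(s))^{2n}\dd s ,
\]
and this tends to $0$ as $n\to\infty$. After splitting off these parts, every remaining $h$ is $1$ or a weight.

If $h$ is a weight, Lemma~\ref{lem:weight} and~\eqref{eq:prod} give $f$ such that $(h-f^2)ww^\dag$ is positive and has arbitrarily small $\cost_3$. We split it off and keep $(fw)(fw)^\dag$.

What remains is a sum $\sum_jv_jv_j^\dag\le r$. It is a partial trace of $vv^\dag$, where $v=\sum_jv_j\otimes|j\rangle$ and $|v|^2\le\tr r$. By Lemma~\ref{lem:vector}, its $\cost_2$ is at most $\sup\tr r<1$. Hence $\cost_3(r)<1$.
\end{proof}

\begin{lemma}\label{lem:crude}
There are a constant $C$ and a Hermitian EP $R_\Gamma$ with $0\le R_\Gamma\le CR$ on $(0,\infty)$, such that $\Gamma=VR_\Gamma V^\dag$ has trace $1$ and belongs to $\Out_1$.
\end{lemma}
\begin{proof}
We first find a trajectory that needs no jump. For large $\mu$, the resolvent $(\mu-\hat\Lin)^{-1}=\int_0^\infty e^{-\mu t}e^{t\hat\Lin}\dd t$ is a positive invertible map. Apply Brouwer's theorem to its normalised action on density operators. This gives a nonzero $R_*=\sum_i\proj{a_i}$ with $\hat\Lin(R_*)=\lambda R_*$ for a real $\lambda$. By Lemma~\ref{lem:lift}(a), for each $\phi\in\h_0$ the function
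\[
\gamma_\phi(t)=e^{\lambda t}V_\phi R_*V_\phi^\dag=\sum_ia_i\phi(t)\phi(t)^\dag a_i^\dag,\qquad\phi(t)=e^{t(G+\lambda/2)}\phi,
\]
solves~\eqref{eq:lind} and so has constant trace. Thus the nonzero form $q(\phi)=\sum_i|a_i\phi|^2$ is invariant under $e^{t(G+\lambda/2)}$. Its null space is a proper $G$-invariant subspace of $\h_0$, so it does not contain $\psi$. Scale $R_*$ so that $q(\psi)=1$.

On the quotient of $\h_0$ by this null space, with squared norm $q$, the evolution $e^{t(G+\lambda/2)}$ is unitary and the $a_i$ are the Kraus operators of a channel. Hence $\gamma=\gamma_\psi$ has trace $1$ and lies in $\Out_0$.

By Lemma~\ref{lem:lift}(b) and analyticity of $\det R$, there are $m\ge2$ and $c_0>0$ with $R(t)\ge c_0t^mI$ on $(0,1]$. Apply Lemma~\ref{lem:contact} with this $m$ to $v(t)=e^{tG}\psi=V(t)\iota$. Put $F=1-|c|^2|v|^2$, so that $0\le F\le1$ and $F=O(t^m)$ at $0$. By~\eqref{eq:fallback}, the trajectory $\Gamma=|c|^2vv^\dag+F\gamma$ belongs to $\Out_1$. It has trace $1$, and it equals $VR_\Gamma V^\dag$ for
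\[
R_\Gamma=|c|^2\proj\iota+Fe^{\lambda t}R_* .
\]
The first term is at most a constant times $R$ by Lemma~\ref{lem:lift}(b), since $c$ is bounded. So is the second, by the choice of $m$ for $t\le1$ and by Lemma~\ref{lem:lift}(c) for $t\ge1$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $(\h,\Lin)$ be a finite-dimensional QCTMC with a fixed initial state $\rho(0)$. There are a finite-dimensional space $\K=\K_0\oplus\dots\oplus\K_4$ and a $4$-jump chain with levels $\h\otimes\K_i$, given by a Hamiltonian, a single Lindblad operator and an initial state, whose state $\tilde\rho(t)$ satisfies
\[
\tr_\K\tilde\rho(t)=\rho(t)\qquad\text{for all }t\ge0 .
\]
The statement is false if four jumps are replaced by one.
\end{theorem}
\begin{proof}
We show that $\rho\in\Out_4$. By mixing, we may assume that $\rho(0)$ is pure. Take $R_\Gamma$ and $C$ from Lemma~\ref{lem:crude}, and put $\eta=1/(2C)$ and $Q=R-\eta R_\Gamma$. Then $R/2\le Q\le R$, and $r=VQV^\dag=\rho-\eta\Gamma$ has constant trace $1-\eta$. So $r\in\Out_3$ by Lemma~\ref{lem:three}. By~\eqref{eq:fallback},
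\[
\rho=r+(1-\tr r)\,\Gamma\in\Out_4 .
\]
The read-out never fails on this trajectory. We can therefore make it trace-preserving, by delivering a fixed state on failure, without changing the output. Lemma~\ref{lem:single} gives the required chain. The last claim is Example~\ref{ex:walk}.
\end{proof}

\begin{corollary}\label{cor:stl}
Let a QCTMC with classical states $S$, or a CTMC on $S$, be given with an initial state. Then some $4$-jump chain with the same classical states and a single Lindblad operator has the same signals. The two satisfy the same STL formulas at every time.
\end{corollary}
\begin{proof}
A CTMC with rates $q_{ss'}$ is the QCTMC with $H=0$, Lindblad operators $\sqrt{q_{ss'}}\,|s'\rangle\langle s|$ for $s\ne s'$, and a diagonal initial state. Apply Theorem~\ref{thm:main}, and count $\K$ as part of the inner space.
\end{proof}

\begin{example}
Return to the walk of Example~\ref{ex:walk}. The least number of jumps that reproduces its signals is $2$, $3$ or $4$. Although the walk has $H=0$, any chain that reproduces them with boundedly many jumps needs a Hamiltonian. Indeed, if $H=0$ then $G$ is Hermitian, and the generator of a $k$-jump chain acts on block-diagonal states as a block triangular map with real spectrum. But the signal $x_{0,1}$ computed in~\cite{XMGY21} contains the term $e^{-t/2}\cos(t/2)$. For the same reason, a classical chain with hidden states and no cycles cannot reproduce these signals. \qed
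\end{example}

Away from degenerate cases, fewer jumps suffice and the dependence on the initial state disappears.

\begin{theorem}\label{thm:generic}
Let $(\h,\Lin)$ be a finite-dimensional QCTMC.
\begin{enumerate}
\item[(a)] If $\rho(0)$ is positive definite and $\rho(t)$ converges to a positive definite state, then the chain of Theorem~\ref{thm:main} can be taken to be a $1$-jump chain.
\item[(b)] If $I$ and the $L_j$ span all operators on $\h$, then there are a finite-dimensional $\K$, a unit vector $|0\rangle\in\K$ and a $2$-jump chain $(\h\otimes\K,\tilde\Lin)$ with a single Lindblad operator such that
\[
\tr_\K\,e^{t\tilde\Lin}(\rho\otimes\proj0)=e^{t\Lin}(\rho)\qquad\text{for all states $\rho$ and all $t\ge0$.}
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) We have $\rho(t)\ge e^{tG}\rho(0)e^{tG^\dag}>0$. Apply Lemma~\ref{lem:interior} to the set of density operators, inside its affine hull. Measuring and then preparing the outcome is a trace-preserving read-out, so Lemma~\ref{lem:single} applies.

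(b) The Choi matrix of $c\,\id+\Lin$ is
\[
c\proj I+|G\rangle\langle I|+|I\rangle\langle G|+\sum_j\proj{L_j}.
\]
By hypothesis, its compression to the orthogonal complement of $|I\rangle$ is positive definite. So the whole matrix is positive definite for large $c$, and $\mathcal T=\id+\Lin/c$ is a channel. For some $\eps>0$, the map $\mathcal T-\eps\tr(\cdot)I$ is completely positive. Composing with $e^{t\Lin}$ shows that the Choi matrix of $\mathcal Te^{t\Lin}$ is at least $\eps I$ for all $t\ge0$. This bounded family converges, because every nonzero eigenvalue of $\Lin=c(\mathcal T-\id)$ has negative real part.

Apply Lemma~\ref{lem:interior} to the set of channels, inside its affine hull. It gives a $1$-jump chain whose measurement returns a random channel with mean $\mathcal Te^{t\Lin}$. Precede it by a one-dimensional level that is left at rate $c$, and on which the outcome is $\id$. For this $2$-jump chain the mean outcome is
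\[
e^{-ct}\id+\int_0^te^{-cs}(c\,\id+\Lin)\,e^{(t-s)\Lin}\dd s=e^{t\Lin}.
\]
Run it beside an idle copy of $\h$ that holds $\rho$, and read out by measuring and applying the outcome to that copy. On level $0$ this read-out is the identity. So in the proof of Lemma~\ref{lem:single} we may take $W_0x=x\otimes|0\rangle$.
\end{proof}

The hypothesis in (b) says that the coefficient matrix in the standard form of~\cite{GKS76} is positive definite. It therefore holds on an open dense set of generators.

\section{Concluding Remarks}\label{S7}
We have shown that the trajectory of a finite-dimensional QCTMC from a fixed initial state can be reproduced exactly, and for all time, with one Lindblad operator that fires at most four times. Consequently, when the inner space is unknown, no STL formula satisfiable by a QCTMC can force a second Lindblad operator or a fifth jump. The simulation matches the state at each single time, which is all that STL observes. We make no claim about correlations between successive measurements.

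Three questions remain open:
\begin{itemize}
\item whether the optimal number of jumps in Theorem~\ref{thm:main} is two, three or four;
\item whether boundedly many jumps reproduce $e^{t\Lin}$ for all initial states without the spanning hypothesis of Theorem~\ref{thm:generic}(b); and
\item how large $\K$ must be, and whether a simulating chain with algebraic entries can be computed from a chain with algebraic entries.
\end{itemize}

\end{document}
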